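# Propensity Score Estimation from a Prevalent Cohort When the Confounders at Onset Are Never Observed: Sharp Bounds and Optimal Follow-up

Claude

*Autonomous unpublished manuscript*

**Abstract.** Methods for causal inference from prevalent cohorts assume that the confounders at onset are known. Confounders that change over time are usually first measured at recruitment, after treatment has acted on them, so their onset values are known for no subject. We show that follow-up after recruitment repairs this at the rate $(\log n/n)^{1/2}$, without a hazard model, a Markov assumption or stationary incidence. The result covers the propensity score, causal survival probabilities, and every bounded functional of an event history within the span of follow-up. For the propensity score we find the exact local asymptotic minimax risk when each subject can be remeasured $k$ times, on any adaptive schedule. Under length-biased sampling we give a design and an estimator that attain it. One revisit, at 4.92 times the disease duration at recruitment, keeps at least 64.7% of the efficiency of continuous monitoring. If revisits begin only after a fixed delay, or if onset dates are missing, the optimal rate falls to $n^{-1/3}$.

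## 1. Introduction

An incident cohort follows subjects from the onset of a disease. A prevalent cohort recruits subjects who already have it, and so favours long survivors. When incidence is constant, the chance of recruitment is proportional to the duration of the disease and the sample is *length-biased* (Zelen & Feinleib, 1969; Asgharian et al., 2002).

To compare treatments in such a cohort one must also adjust for confounding. The propensity score of Rosenbaum & Rubin (1983) does this through the covariates that were present when treatment was chosen. Cheng & Wang (2012) estimate it from prevalent data using a hazard model. Ertefaie, Asgharian & Stephens (2014), hereafter EAS, show that under length-biased sampling a weighted logistic regression makes that model unnecessary. Morenz et al. (2024) and Wang et al. (2024) give robust estimators of causal effects under covariate-dependent truncation and censoring.

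All these methods take the baseline covariates as observed. For disease stage, comorbidity or functional status, a prevalent cohort usually has only values recorded after treatment began. This is one of the standard reasons for excluding prevalent cases altogether (Ray, 2003). Methods for markers first measured at entry rely on regression models (Sperrin & Buchan, 2013; Lee & Betensky, 2018). The closest nonparametric work is that of Niessl et al. (2020) on left-truncated non-Markov multistate models. There the initial distribution must be assumed, supplied externally, or estimated from subjects who enter at time zero.

We ask how well the onset population can be recovered when nobody is seen at onset, and what follow-up this requires. Using only subjects recruited soon after onset gives the rate $n^{-1/3}$. Section 3 obtains $(\log n/n)^{1/2}$ by adding one term to the EAS equation. If the hazard at onset is positive, this is also the optimal rate when the onset covariates are known. Section 4 shows that a single well-timed revisit gives the same rate. Section 5 proves that the constants are optimal, jointly over estimators and visit schedules.

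Several ingredients have a history. Inverse weighting of increments appears in Robins & Rotnitzky (1992) and in the randomized telescoping sums of McLeish (2011) and Rhee & Glynn (2015). Keiding & Gill (1990) use time reversal for truncated data. The difficulty at the truncation boundary goes back to Woodroofe (1985). Groeneboom & Jongbloed (1995) find the rate $(\log n/n)^{1/2}$ in Wicksell's problem, using perturbations of the same reciprocal shape as ours. Our design constants turn out to be those for optimal grouping of exponential data (Kulldorff, 1961).

## 2. Prevalent sampling with time-varying covariates

### 2.1. Notations

Time is measured from onset. Let $T>0$ be the failure time, $D$ a binary treatment assigned at onset, and $X(s)$ a bounded covariate vector. Put $Z(s)=(D,X(s))$ for $s<T$ and $Z(s)=\dagger$ for $s\ge T$. Later treatments may be appended to $Z$.

The *history* $H=\{Z(s):s\ge0\}$ is right-continuous with left limits. A jump before $T$ is a *change*, and an *event* is a change or a death. Let $N(s,t]$ count the events in $(s,t]$. The law of $H$ in the target population is $P$, and $S(t)=P(T>t)$. We write $P\phi$ or $E_P$ for population means, and $\mathrm{pr}$ and $E$ for the sampling law.

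Let $A$ be the time from onset to recruitment and $C$ the residual censoring time. Put $Y=T\wedge(A+C)$ and $\delta=1(T\le A+C)$. We observe $n$ independent copies of $(A,Y,\delta,Z(A))$, with some follow-up measurements of $Z$. *Continuous monitoring* records $Z$ on all of $[A,Y]$. No value of $X$ before $A$ is recorded.

We assume throughout:

- **A1.** The history is independent of the calendar time of onset. Thus $(H,A)$ has law $P(dH)\,g(a)1(0<a<T)\,da$, where $g(a)$ is proportional to the incidence $a$ time units before recruitment. The function $g$ is bounded and has a limit $g(0)>0$ at zero.
- **A2.** The censoring time is independent of $(H,A)$, with a continuous survival function $S_C$ and $S_C(0)=1$.

The next assumption is used only where stated.

- **A3.** Incidence is stationary, so that $g\equiv1/\mu$ with $\mu=E_PT<\infty$.

Regularity conditions C.1–C.4 are listed in the Appendix. The main one, C.1, holds whenever events have a bounded intensity, however it depends on the past, and follow-up is long enough.

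### 2.2. Parameters

Fix a horizon $t^*\ge0$ and a number $b>0$ with $b\ge t^*$. Put $\xi=T\wedge t^*$. We consider functionals $\phi(H)$ that depend only on the history over $[0,t^*]$. Define
$$
H^s=\{Z(t\vee s):t\ge0\},\qquad V(s)=\phi(H^s)1(s<T),\qquad V_b(s)=V(s)1(s<b).
$$
Thus $H^s$ fills in the history before $s$ with the value at $s$, and $V(0)=\phi(H)$. Call $\phi$ *admissible* if, for some constant $K_\phi$,
$$
|\phi|\le K_\phi,\qquad |V(t)-V(s)|\le K_\phi\{t-s+N(s,t]\}\quad(0\le s<t\le b).\tag{1}
$$
If histories are piecewise constant, every bounded measurable $\phi$ is admissible, because $H^s=H^t$ when $(s,t]$ contains no event.

Call $\phi$ an *onset functional* if it is a function of $(Z(0),T)$. A bounded onset functional that is Lipschitz in $X(0)$ is also admissible when $X$ drifts at bounded speed between jumps.

The parameter $\beta_0$ solves $P\phi_\beta=0$, and $\Gamma=-P\,\partial\phi_\beta/\partial\beta^\top$ at $\beta_0$. For the propensity score, $t^*=0$ and $\phi_\beta$ is $\psi\{Z(0),\alpha\}$, where
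$$
\psi\{(d,x),\alpha\}=x\{d-\pi(x,\alpha)\},\qquad \pi(x,\alpha)=\frac{\exp(\alpha^\top x)}{1+\exp(\alpha^\top x)}.
$$
For the probability $\theta$ of surviving past $t^*$ under treatment, append the onset functional $D\{1(T>t^*)-\theta\}/\pi\{X(0),\alpha\}$. Its causal interpretation requires, as usual, a correct propensity model and no unmeasured confounding given $X(0)$. Functionals of the whole history include the estimating functions of marginal structural models with bounded weights (Robins et al., 2000).

Two matrices determine the asymptotic variances. With $V$ formed from $\phi_{\beta_0}$ and $\Delta V(t)=V(t)-V(t-)$, they are
$$
\kappa_\dagger=\lim_{s\downarrow0}\frac1sE_P\{V(T-)^{\otimes2}1(T\le s)\},\qquad
\kappa_X=\lim_{s\downarrow0}\frac1sE_P\sum_{\text{changes }t\le s}\frac{\Delta V(t)^{\otimes2}}{S_C(\xi)}.\tag{2}
$$
They measure the effect of deaths and of changes just after onset.

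## 3. Propensity score estimation under continuous monitoring

The value $V(0)$ is never observed. It is, however, minus the sum of the increments of $V_b$, and each increment has a positive chance of being observed. For $0<s\le t\le b$, let
$$
W(s,t)=\int_0^sg(a)S_C(t-a)\,da,
$$
and for a cut-off $0\le h<b$ define
$$
U(\phi)=-\int_{(h,b]}\frac{1(A<s,\ Y\ge s\vee\xi)}{W(s,s\vee\xi)}\,dV_b(s).\tag{3}
$$
The indicator is observable, and when it equals one, so is the increment. Only $s\le T$ contributes. For such $s$ and fixed $H$, integrating the indicator against $g(a)\,da$ and the law of $C$ gives $W(s,s\vee\xi)$. Hence, by (1) and C.1,
$$
E\,U(\phi)=E_PV(h)=P\phi+O(h).\tag{4}
$$
With $h=0$, the function $U(\phi)$ is exactly unbiased.

For the propensity score under A3, formally taking $h=0$ and $b=\infty$ makes (3) proportional to
$$
\frac{\delta\,\psi\{Z(Y-),\alpha\}}{w(Y)}-\int_{(A,Y)}\frac{d\psi\{Z(s),\alpha\}}{w(s)},\qquad w(s)=\int_0^sS_C(t)\,dt .
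$$
The first term is the EAS estimating function, evaluated at the last covariate value. The second carries the covariates back to onset, and vanishes if they are constant.

Neither $g$ nor $S_C$ needs to be estimated, since $r(s,t)=\mathrm{pr}(A<s,Y\ge t)$ equals $S(t)W(s,t)$. Let $\hat r$ be the empirical version of $r$, and put
$$
\hat\Lambda(t,b]=\frac1n\sum_{i=1}^n\frac{\delta_i1(t<Y_i\le b)}{\hat r(Y_i,Y_i)},\qquad
\hat W(s,t)=\hat r(s,t)\exp\{-\hat\Lambda(t,b]\}.
$$
Then $\hat W$ estimates $S(b)W$, and the constant $S(b)$ cancels below. Let $\hat U_i$ be (3) for subject $i$, with $\hat W$ in place of $W$ and $h=n^{-1/2}$. Define $\hat P$ and $\hat\beta$ by
$$
\hat P\phi=\frac{\sum_i\hat U_i(\phi)}{\sum_i\hat U_i(1)},\qquad \sum_{i=1}^n\hat U_i(\phi_{\hat\beta})=0.\tag{5}
$$
For piecewise constant histories, $\hat P$ is a signed measure on complete histories. It plays the role of the empirical distribution of an incident cohort.

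**Theorem 1.** *Assume A1, A2, C.1 and continuous monitoring.*

*(i) For every admissible $\phi$, we have $\hat P\phi-P\phi=O_p\{(\log n/n)^{1/2}\}$. If $\int_0^bs^{-1}E_PN(ds)<\infty$, the error is $O_p(n^{-1/2})$.*

*(ii) Under C.2 and C.3, the equation in (5) has a unique root in the parameter set with probability tending to one, and*
$$
\Big(\frac n{\log n}\Big)^{1/2}(\hat\beta-\beta_0)\xrightarrow{d}\mathcal N(0,\Sigma_\infty),\qquad
\Sigma_\infty=\frac{\Gamma^{-1}(\kappa_\dagger+\kappa_X)\Gamma^{-\top}}{2g(0)}.
$$
*The sandwich variance estimator computed from the $\hat U_i(\phi_{\hat\beta})$, multiplied by $n/\log n$, converges in probability to $\Sigma_\infty$.*

**Proof.** See the Appendix.

If $X(0)$ were recorded, it could be treated as a constant covariate. This would set $\kappa_X=0$ and leave $\kappa_\dagger$ unchanged. So when $\kappa_\dagger$ is positive definite, never observing the onset covariates costs only a constant factor in variance.

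This does not conflict with the root-$n$ theorem of EAS. Their moment condition requires $E_P\{|\psi|^2/w(T)\}<\infty$, which fails when $\kappa_\dagger\ne0$, for example under a constant hazard.

## 4. Propensity score estimation from a few revisits

Suppose now that deaths and censoring are dated exactly, but that $Z$ can be measured only at recruitment and at $k$ revisits. In this section A3 holds and $\phi$ is an onset functional.

Without censoring, (3) gives the increment at $s$ a weight proportional to $1(A<s)/s$. Any weight $c(s/A)/A$, with $c$ supported on $(1,\infty)$ and $\int c(y)\,dy/y=1$, has the same integral over $A$. If $c$ is a step function, only finitely many measurements are needed. The best step function is determined by
$$
e_k=\max_{1=\rho_0<\rho_1<\dots<\rho_k}\ \sum_{j=1}^k\frac{\log^2(\rho_j/\rho_{j-1})}{\rho_j-\rho_{j-1}}.\tag{6}
$$
Rescaling by $\rho_1$ gives
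$$
e_0=0,\qquad e_k=\max_{\rho>1}\Big\{\frac{\log^2\rho}{\rho-1}+\frac{e_{k-1}}\rho\Big\}.
$$
The sum in (6) is at most $1-1/\rho_k$ by the Cauchy–Schwarz inequality. It follows by induction that the maxima are attained and that $e_k<1$. Table 1 gives the first values.

**Table 1.** Optimal revisit times, as multiples of the disease duration at recruitment.

| Revisits $k$ | $\rho_1,\dots,\rho_k$ | $e_k$ |
|---|---|---|
| 1 | 4.92 | 0.6476 |
| 2 | 2.77, 13.6 | 0.8203 |
| 3 | 2.13, 5.88, 28.9 | 0.8910 |
| continuous monitoring, $k=\infty$ | all times | 1 |

Take the maximizing $\rho_j$. Let $c(y)$ equal $c_j=\log(\rho_j/\rho_{j-1})/\{e_k(\rho_j-\rho_{j-1})\}$ on $(\rho_{j-1},\rho_j]$, and zero elsewhere. Then
$$
\int c(y)\,\frac{dy}y=1,\qquad\int c(y)^2\,dy=\frac1{e_k}.\tag{7}
$$

*The design.* For each subject draw an independent Bernoulli variable $\zeta$ with mean $p_n=(\log n)^{-1/2}$. If $\zeta=0$, revisit at durations $\rho_1A,\dots,\rho_kA$. If $\zeta=1$, revisit once at $A'$, where $A'-A$ is drawn independently with density $q(x)=1/\{2(bx)^{1/2}\}$ on $(0,b)$. This vanishing fraction of subjects lets us use exact death dates without introducing bias.

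*The estimator.* Keep $h=n^{-1/2}$, and put
$$
I(t)=\frac{1(Y\ge t)}{S_C(t-A)},\qquad \bar t=\xi\vee\min(\rho_kA,T,b),\qquad \nu_t(a)=\frac1t-\frac{c(t/a)}a .
$$
Define
$$
\begin{aligned}
U^{(1)}&=1(h<A<b)\,\frac{I(\bar t)}A\sum_{j=1}^kc_j\{V_b(\rho_{j-1}A)-V_b(\rho_jA)\},\\
U^{(2)}&=1(\rho_kh<T<b)\,I(T)\,V(A)\,\nu_T(A),\\
U^{(3)}&=1(\rho_kh<T<b,\ A'<T)\,I(T)\,\frac{\{V(A)-V(A')\}\{\nu_T(A)-\nu_T(A')\}}{T\,q(A'-A)} .
\end{aligned}
$$
The first term is the step-function version of (3). The second gives each death its efficient weight $1/T$. The third estimates the mean of the second. The combination
$$
U(\phi)=\frac{1-\zeta}{1-p_n}\{U^{(1)}+U^{(2)}\}-\frac\zeta{p_n}U^{(3)}\tag{8}
$$
uses only recorded values. Replace $S_C$ by its Kaplan–Meier estimator, and let $\hat\beta_k$ solve (5) with these $\hat U_i$.

**Theorem 2.** *Assume A1–A3 and C.1–C.3, and let the $\phi_\beta$ be onset functionals. Then Theorem 1(ii) holds for $\hat\beta_k$, with $\Sigma_\infty$ replaced by*
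$$
\Sigma_k=\frac{\Gamma^{-1}(\kappa_\dagger+\kappa_X/e_k)\Gamma^{-\top}}{2g(0)}.\tag{9}
$$

**Proof.** See the Appendix.

Since $\Sigma_k\le\Sigma_\infty/e_k$, the efficiency relative to continuous monitoring is at least $e_k$.

## 5. Optimality of the estimators and of the design

A *$k$-revisit design* chooses at most $k$ increasing visit times for each subject. Each time may depend on $n$, on $A$, on that subject's earlier measurements and on an independent random number. Visits after death or censoring do not take place. We write $k=\infty$ for continuous monitoring and put $e_\infty=1$.

Let $\mathcal U_\eta$ be the set of population laws $Q$ such that
$$
|\log(dQ/dP)|\le\eta\{1+N(0,b]\},\qquad \Big|\log\int g(a)Q(T>a)\,da\Big|\le\eta .
$$
Sampling from $Q$ uses the same $S_C$ and the same $g$, renormalized. For small $\eta$, let $\beta(Q)$ be the root of $Q\phi_\beta=0$. For a vector $v$ and an estimator $\tilde\beta$, define
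$$
\mathcal R_n(\eta,B)=\sup_{Q\in\mathcal U_\eta}E_Q\min\Big[B,\ \frac n{\log n}\big\{v^\top(\tilde\beta-\beta(Q))\big\}^2\Big],
$$
where the expectation refers to a prevalent sample from $Q$.

**Theorem 3.** *Assume A1, A2, C.1–C.4 and $S_C(t^*)=1$. Let $1\le k\le\infty$, and for finite $k$ let the $\phi_\beta$ be onset functionals.*

*(i) For every sequence of $k$-revisit designs and estimators, even with $g$ and $S_C$ known, and every small $\eta>0$,*
$$
\lim_{B\to\infty}\liminf_{n\to\infty}\mathcal R_n(\eta,B)\ge v^\top\Sigma_kv .
$$
*If $t^*=0$ and $P$ is Markov, this remains true when the supremum is restricted to Markov laws.*

*(ii) For every $B$, we have $\lim_{\eta\downarrow0}\limsup_n\mathcal R_n(\eta,B)\le v^\top\Sigma_kv$ for $\hat\beta$ when $k=\infty$. Under A3 the same holds for the design and estimator of Section 4 when $k<\infty$.*

**Proof.** See the Appendix.

For the propensity score $t^*=0$, so the condition $S_C(t^*)=1$ is automatic. At a Markov law, knowing the Markov property gives no first-order gain.

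The last result shows that both early revisits and onset dates are essential.

**Theorem 4.** *Consider the propensity score under A1–A3 and C.1–C.3, with $\kappa_X\ne0$. Suppose that under $P$, given its time-fixed components, $Z$ is a time-homogeneous Markov chain on a fixed finite set. Suppose its initial probabilities, and all its intensities of change and death, are bounded away from zero and infinity. Consider either scheme:*

*(a) any number of revisits is allowed, but none within a fixed time $r_0>0$ of recruitment;*

*(b) monitoring is continuous, but only time since recruitment is recorded, and $A$ is unknown.*

*For every small $\eta>0$, the minimax rate over $\mathcal U_\eta$ is $n^{-1/3}$. That is, some estimator has error $O_p(n^{-1/3})$ uniformly over $\mathcal U_\eta$, and for some $c_0>0$,*
$$
\liminf_n\ \inf_{\tilde\alpha}\ \sup_{Q\in\mathcal U_\eta}\mathrm{pr}_Q\{|\tilde\alpha-\alpha(Q)|>c_0n^{-1/3}\}>0 .
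$$

**Proof.** See the Appendix.

These results have the following limits. The neighbourhoods impose no smoothness in time, and such assumptions could improve the rates and constants by allowing extrapolation. The coefficient $\alpha(Q)$ is defined by the logistic score equation, so imposing an unsaturated logistic model could lower the constant. Causal survival at $t^*$ needs some follow-up of length $t^*$, and its constant is proved optimal only when censoring cannot occur earlier. Finally, the neglected variance terms are smaller only by slowly growing factors, and we have not studied finite-sample performance.

## Appendix

The regularity conditions are as follows.

- **C.1** We have $\mathrm{pr}(Y-A>b)>0$. There is a constant $K$ such that, for every $j\ge1$ and $G\ge0$,
$$
E_P\sum G(s_1,\dots,s_j)\le K^j\int_{(0,b]^j}G,
$$
where the sum is over ordered tuples of distinct event times in $(0,b]$.
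- **C.2** The limits in (2) exist.
- **C.3** The parameter set is compact and convex, and $\beta_0$ is an interior point and the only zero of $P\phi_\beta$. The map $\beta\mapsto\phi_\beta$ is twice continuously differentiable. It and its first two derivatives satisfy (1) with a common constant. The matrix $\Gamma$ is nonsingular.
- **C.4** Histories are piecewise constant, and the time-varying part of $Z$ takes finitely many values. Read backwards from $T$, the changes in $(0,b]$ have an intensity: given $H^s$ with $s<T$, a change with $Z(s-)=z$ occurs at rate $\lambda_z(s,H^s)$. These rates are bounded, and $\lambda_z(s,\cdot)\to\lambda_z(0,\cdot)$ uniformly as $s\downarrow0$.

Condition C.4 is used only for lower bounds and does not require the Markov property. It holds for a finite Markov chain with positive initial probabilities and bounded intensities that are continuous at zero. There the backward rate is the forward rate times a ratio of occupation probabilities.

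We write $\lesssim$ for inequality up to a constant. Except in the proof of Theorem 4, $h=n^{-1/2}$, so that $\log(1/h)=\frac12\log n$. Define
$$
\ell=\{1+\log(b/A)\}1(A<b),\qquad J(a)=\sum_{\text{events }s\in(a,b]}\frac1s,\qquad J=J(A\vee h).
$$

**Lemma 1.** *Under C.1, all moments of $\ell$ are finite, $E_PJ(a)^2\lesssim1/a$, and*
$$
EJ=O(1),\quad EJ^2=O(\log n),\quad EJ^4=O(n),\quad E\sum_{\text{events }A<s<t\le b}\frac1{st}=O(1).
$$
*If a finite measure $m$ satisfies $m(0,s]=\kappa s+o(s)$ as $s\downarrow0$, then*
$$
\int_{(h,b]}s^{-1}m(ds)=\kappa\log(1/h)+o(\log n).\tag{10}
$$

*Proof.* The claim about $\ell$ holds because $g$ is bounded. Expand $J(a)^j$ according to which event times coincide. By C.1, its mean is at most a sum, over partitions of $\{1,\dots,j\}$, of products with one factor $K\int_a^bs^{-i}ds$ for each block of size $i$. Hence $E_PJ(a)^2\lesssim a^{-1}$ and $E_PJ(a)^4\lesssim a^{-3}$. Replacing $a$ by $a\vee h$ and integrating gives the bounds on $EJ^2$ and $EJ^4$.

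Integrating first over $a<s$ gives $EJ\lesssim E_PN(0,b]$. It also bounds the sum over pairs by a multiple of $\iint_{s<t\le b}t^{-1}\,ds\,dt<\infty$. Equation (10) follows by integration by parts. ∎

**Lemma 2.** *Under C.1,*
$$
\sup_{h\le s\le t\le b}s^{3/4}\Big|\frac{S(b)W(s,t)}{\hat W(s,t)}-1\Big|=O_p(n^{-1/2}).
$$

*Proof.* For a Vapnik–Chervonenkis class with envelope $G$, the supremum of the centred empirical mean has second moment $\lesssim EG^2/n$ (van der Vaart & Wellner, 1996, Theorem 2.14.1). Apply this to $\{1(A<s,Y\ge t):s\le x\}$, with envelope $1(A<x)$. It gives
$$
E\sup_{s\le x,\ t}|\hat r(s,t)-r(s,t)|^2\lesssim x/n .
$$
By A1 and C.1, $r(s,t)\gtrsim s$ for $s\le t\le b$. Summing over the blocks $s\in(x/2,x]$, with $x=2^{-j}b$, yields
$$
E\sup_{s\le t\le b}s^{3/2}|\hat r/r-1|^2\lesssim n^{-1}\sum_j2^{-j/2}\lesssim n^{-1}.
$$
In particular $\hat r/r=1+O_p(n^{-1/8})$ uniformly over $s\ge h$.

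Let $\Lambda=-\log S$, which has bounded density on $(0,b]$. Observed deaths have subdistribution $r(t,t)\,d\Lambda(t)$. Replacing $\hat r$ by $r$ in $\hat\Lambda(t,b]$ therefore costs $O_p(n^{-1/2})$ uniformly in $t\ge h$, because $\int_0^bt^{-3/4}d\Lambda(t)<\infty$.

After this replacement, $\hat\Lambda(t,b]$ is an empirical mean with expectation $\Lambda(t,b]$. For $t>x/2$ its envelope has second moment $\lesssim1+\log(b/x)$. The same summation gives
$$
\sup_{h\le t\le b}t^{3/4}|\hat\Lambda(t,b]-\Lambda(t,b]|=O_p(n^{-1/2}).
$$
The lemma follows, since $s\le t$ and $S(b)W(s,t)=r(s,t)\exp\{-\Lambda(t,b]\}$. ∎

### Proof of Theorem 1

*Moments.* Since $W(s,t)\gtrsim s$, the continuous part of $V_b$ and its jump at $b$ contribute $O(\ell)$ to (3). The events contribute $O(J)$. By Lemma 1,
$$
E|U|=O(1),\qquad E|U|^2\lesssim1+\int_h^bs^{-1}E_PN(ds)=O(\log n),\qquad E|U|^4=O(n).\tag{11}
$$

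*Estimated weights.* By Lemma 2,
$$
|S(b)\hat U_i-U_i|\le O_p(n^{-1/2})\int_{(h,b]}1(A_i<s)s^{-7/4}|dV_{b,i}(s)|,
$$
with a common factor $O_p(n^{-1/2})$. The integral has mean $\lesssim E_P\int s^{-3/4}|dV_b|=O(1)$. It is also $\lesssim h^{-3/4}(J_i+\ell_i)$. Hence
$$
\frac1n\sum_i|S(b)\hat U_i-U_i|=O_p(n^{-1/2}),\qquad\frac1n\sum_i|S(b)\hat U_i-U_i|^2=o_p(\log n).\tag{12}
$$
Equations (4), (11) and (12), applied to $\phi$ and to the constant 1, prove (i).

*Limit law.* Take $\phi=\phi_{\beta_0}$. By Lemma 1, products of distinct events contribute $O(1)$ to $EU^{\otimes2}$, and terms involving $\ell$ contribute $o(\log n)$. The calculation that gave (4) shows that the diagonal terms contribute
$$
E_P\sum_{\text{events }s\in(h,b)}\frac{\Delta V(s)^{\otimes2}}{W(s,s\vee\xi)} .
$$
As $s\downarrow0$, we have $W(s,s\vee\xi)=sg(0)S_C(\xi)\{1+o(1)\}$ uniformly in $\xi$. For a death at $s$, moreover, $S_C(\xi)\to1$. So C.2 and (10) give
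$$
EU^{\otimes2}=\frac{\kappa_\dagger+\kappa_X}{2g(0)}\log n+o(\log n).\tag{13}
$$
The fourth moment in (11) gives Lyapunov's condition, since $nE|U|^4/(n\log n)^2\to0$. The bias $O(h)$ is negligible. Hence $(n\log n)^{-1/2}\sum_iU_i$ is asymptotically normal with variance $(\kappa_\dagger+\kappa_X)/\{2g(0)\}$. The same moment bound shows that $(n\log n)^{-1}\sum_iU_i^{\otimes2}$ converges in probability to this matrix.

*The root.* Put $\Psi_n(\beta)=S(b)n^{-1}\sum_i\hat U_i(\phi_\beta)$. Simultaneously for all admissible $\phi$,
$$
|\hat U_i(\phi)|\le O_p(1)K_\phi(J_i+\ell_i).
$$
By C.3, the first two derivatives of $\Psi_n$ are therefore uniformly $O_p(1)$. Pointwise convergence then implies that $\Psi_n$ and its derivative converge uniformly to $P\phi_\beta$ and its derivative. The inverse function theorem and the uniqueness of $\beta_0$ give a unique, consistent root. It satisfies $\hat\beta-\beta_0=\{\Gamma^{-1}+o_p(1)\}\Psi_n(\beta_0)$.

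Finally, $\phi_{\hat\beta}-\phi_{\beta_0}$ satisfies (1) with constant $o_p(1)$. The last display and (12) thus give consistency of the sandwich estimator. ∎

### Proof of Theorem 2

First let $S_C$ be known. Given $H$, $A$ and the design variables, each factor $I(\cdot)$ is bounded and has mean one.

*Mean.* We can write
$$
U^{(1)}=-1(A>h)I(\bar t)A^{-1}\int c(s/A)\,dV_b(s).
$$
Therefore
$$
\mu EU^{(1)}=-E_P\int\chi(s)\,dV_b(s),\qquad\chi(s)=\int_0^{s/h}c(y)\,\frac{dy}y .
$$
Here $0\le\chi\le1$, and $\chi(s)=1$ for $s\ge\rho_kh$ by (7). Thus $\mu EU^{(1)}=P\phi+O(h)$.

Also $|\nu_t(a)|\lesssim1/t$, and $\int_0^t\nu_t(a)\,da=0$ by (7). The latter implies
$$
\int_0^TV(a)\nu_T(a)\,da=\frac1T\iint_{0<a<a'<T}\{V(a)-V(a')\}\{\nu_T(a)-\nu_T(a')\}\,da\,da' .
$$
Hence $EU^{(2)}=EU^{(3)}$, and (8) satisfies $\mu EU=P\phi+O(h)$.

*Negligible terms.* Let $\Omega$ be the oscillation of $V$ on $[0,T)$. On $\{T<b\}$, (1) gives $\Omega^2\lesssim T^2+1(\text{a change precedes }T)$. Condition C.1 with $j=2$ then gives
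$$
E_P\{T^{-3/2}\Omega^21(T<b)\}\lesssim1+\int_0^bt^{-1/2}dt<\infty.\tag{14}
$$
In $E|U^{(3)}|^2$, the integral over $(a,a')$ covers an area at most $T^2$, and its integrand is $\lesssim\Omega^2T^{-4}/q(a'-a)\lesssim\Omega^2T^{-7/2}$. By (14), $E|U^{(3)}|^2=O(1)$. The last term of (8) thus has second moment $O(1/p_n)=o(\log n)$.

If $T<b$ and $c(T/A)\ne0$, then $\bar t=T$. For $\rho_kh<T<b$, the death term in $U^{(1)}$ therefore equals $I(T)V(T-)c(T/A)/A$. Adding $I(T)V(T-)\nu_T(A)$ turns it into $I(T)V(T-)/T$. It follows that $U^{(1)}+U^{(2)}$ equals
$$
U^\circ=-\sum_{\text{changes }s\in(\rho_kh,b)}I(\bar t)\frac{c(s/A)}A\Delta V(s)+1(\rho_kh<T<b)I(T)\frac{V(T-)}T
$$
plus three remainders, each with bounded second moment:

- The continuous part of $V_b$ and its jump at $b$ give a bounded term.
- Events in $(h,\rho_kh]$ give a term $\lesssim h^{-1}1(A<\rho_kh)N(h,\rho_kh]$, whose second moment is $O(1)$ by C.1.
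- Replacing $V(A)$ by $V(T-)$ in $U^{(2)}$ gives a term with second moment $\lesssim E_P\{T^{-1}\Omega^21(T<b)\}$, which is finite by (14).

*Main term.* Since $c(s/A)/A\lesssim1(A<s)/s$, we have $|U^\circ|\lesssim J$. Lemma 1 controls its fourth moment and its off-diagonal terms. For a change at $s$, the diagonal term is
$$
\frac{\Delta V(s)^{\otimes2}}\mu\int_0^s\frac{c(s/a)^2}{a^2S_C(\bar t-a)}\,da
=\frac{\Delta V(s)^{\otimes2}\{1+o(1)\}}{\mu\,e_k\,s\,S_C(\xi)}\qquad(s\downarrow0),
$$
by (7) and $|\bar t-a-\xi|\le\rho_ks$. For a death at $s$ it is $V(s-)^{\otimes2}\{1+o(1)\}/(\mu s)$. By (10),
$$
E(U^\circ)^{\otimes2}=\frac{\kappa_\dagger+\kappa_X/e_k}{2\mu}\log n+o(\log n).
$$
The factor $(1-\zeta)/(1-p_n)$ changes this by a factor $1+o(1)$.

*Estimated censoring.* Since $\mathrm{pr}(Y-A>b)>0$, the Kaplan–Meier estimator has uniform error $O_p(n^{-1/2})$ on $[0,b]$ (Breslow & Crowley, 1974). Each $|U^{(j)}|$ is at most $K_\phi$ times a variable that does not depend on $\phi$, has mean $O(1)$, and has second moment $O(\log n)$. For $j=3$ this second moment is $O(1)$. So (12) holds without the factor $S(b)$.

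The proof now ends as for Theorem 1. The limiting derivative is $-\Gamma/\mu$, and $\mu=1/g(0)$, which gives (9). ∎

### Proof of Theorem 3

Write $N=N(0,b]$. For $x\ge1$, expand $x^{N-j}=\{1+(x-1)\}^{N-j}$ and apply C.1 to each term. This gives, for $j\ge0$,
$$
E_P\Big\{x^N\sum G(s_1,\dots,s_j)\Big\}\le(xK)^je^{(x-1)Kb}\int G.\tag{15}
$$
If $Q\in\mathcal U_\eta$ with $\eta\le1$, then $|dQ/dP-1|\le\eta e^{1+N}$. So these laws satisfy C.1 with common constants, and
$$
E_P|dQ/dP-1|\lesssim\eta,\qquad E_P\{|dQ/dP-1|\,N(0,s]\}\lesssim\eta s.\tag{16}
$$

*Part (ii).* The remainder bounds in the preceding proofs depend only on the constants in C.1 and C.3 and on $g$ and $S_C$. They are therefore uniform over $\mathcal U_\eta$. Passing from $P$ to $Q$ changes $\beta_0$, $\Gamma$ and the normalized $g(0)$ by $O(\eta)$. By (16), it changes the expectations in (2) by $O(\eta s)$.

Uniformly in $Q$, the normalized error in direction $v$ is thus the sum of an $o_p(1)$ term and a term with second moment at most $v^\top\Sigma_kv+O(\eta)+o(1)$. The loss is bounded, so (ii) follows.

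*Part (i).* Put $f=v^\top\Gamma^{-1}\phi_{\beta_0}$, and from now on form $V$ from $f$. Let $\sigma_\dagger$ and $\sigma_X$ be the corresponding limits in (2), and let $\sigma=\sigma_\dagger+\sigma_X/e_k$. Then $v^\top\Sigma_kv=\sigma/\{2g(0)\}$, and we may assume $\sigma>0$.

*Step 1: a submodel built in reverse time.* Let $H^{s,z}$ be $H^s$ with the value $z$ on $[0,s)$. Define
$$
u(s)=\frac{1(h<s<b)}s,\qquad\gamma_z(s)=\frac{f(H^{s,z})-f(H^s)}{e_k}.
$$
At a change put $\gamma(s)=\gamma_{Z(s-)}(s)=-\Delta V(s)/e_k$. At death put $\gamma(T)=V(T-)$. Fix $\tau>0$. For $|\varepsilon|\le\tau(n\log n)^{-1/2}$ and $0\le a<T$, let
$$
L_\varepsilon(a)=\prod_{\text{events }s>a}\{1+\varepsilon\gamma(s)u(s)\}\,
\exp\Big\{-\varepsilon\int_a^Tu(s)\sum_z\gamma_z(s)\lambda_z(s,H^s)\,ds\Big\}.\tag{17}
$$
Define $Q_\varepsilon$ by $dQ_\varepsilon/dP\propto L_\varepsilon(0)$. This tilts the law of $(T,Z(T-))$ by $1+\varepsilon\gamma(T)u(T)$, and multiplies the backward rates by $1+\varepsilon\gamma_zu$. Since $\sup|\varepsilon u|\to0$ and $\varepsilon\int u\to0$, the whole family lies in any given $\mathcal U_\eta$ for large $n$.

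The process $L_\varepsilon(a)$ is a function of $H^a$. Given $(T,Z(T-))$, it is the likelihood ratio martingale of the reversed process as $a$ decreases. The forward data $(A,H^A)$ therefore have likelihood ratio
$$
L_\varepsilon(A)/[1+\varepsilon E\{\gamma(T)u(T)\}],\qquad\text{where }Eu(T)=O(1).\tag{18}
$$

*Step 2: the shift in the parameter.* The backward rates are bounded. Given $H^s$, with $s<T$ and $s\le b$, the chance of a change in $(0,s]$ is thus $O(s)$, and the conditional mean of $f$ is $f(H^s)+O(s)$. Given also a change from $z$ at $s$, it is $f(H^{s,z})+O(s)$. Given $(T,Z(T-))$ with $T<b$, it is $V(T-)+O(T)$.

Differentiate (17) at zero and condition in each term. This gives
$$
\begin{aligned}
\partial_\varepsilon E_P\{fL_\varepsilon(0)\}\big|_{\varepsilon=0}
&=E_P\{V(T-)^2u(T)\}+e_kE_P\int_0^Tu\sum_z\gamma_z^2\lambda_z\,ds+O(1)\\
&=\sigma\log(1/h)+o(\log n),
\end{aligned}
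$$
by (2), (10) and $S_C(t^*)=1$.

Each factor of the product in (17) is linear in $\varepsilon$, so the second derivative contains no term $u(s)^2$ for a single event. Hence (15) gives
$$
E_P|\partial_\varepsilon L_\varepsilon(0)|=O(\log n),\qquad E_P|\partial^2_\varepsilon L_\varepsilon(0)|=O(\log^2n).
$$
The total variation distance from $Q_\varepsilon$ to $P$ is thus $O(|\varepsilon|\log n)$. Expanding $Q_\varepsilon\phi_\beta=0$ and using $Pf=0$, we obtain, uniformly in $\varepsilon$,
$$
v^\top\{\beta(Q_\varepsilon)-\beta_0\}=Q_\varepsilon f+O(\varepsilon^2\log^2n)=\varepsilon\sigma\log(1/h)+o\{(\log n/n)^{1/2}\}.\tag{19}
$$

*Step 3: the information under an arbitrary design.* We claim that the Fisher information in one observation satisfies
$$
\mathcal I(\varepsilon)\le g(0)\,\sigma\log(1/h)+o(\log n),\tag{20}
$$
uniformly over $\varepsilon$ and over $k$-revisit designs. In this step $E$ refers to sampling from $Q_\varepsilon$. By (15) and (16), Lemma 1 holds uniformly, and the leading terms are those under $P$.

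Let $\Xi=\sum_{\text{events }s>A}\gamma(s)u(s)$. The score of (18) differs from $\Xi$ by $o(1)J+O(1+\ell)$, which has second moment $o(\log n)$. The observed score is the conditional mean of this score given the observed data. For $k=\infty$, Lemma 1 gives $E\Xi^2=g(0)\sigma\log(1/h)+o(\log n)$, which proves (20).

Now let $k<\infty$. Fix $M>1$ and $0<a_0<b/M$. Let $\Xi'=\gamma(s)/s$ if $h<A<a_0$ and $(A,MA]$ contains exactly one event, at $s$. Otherwise let $\Xi'=0$. Then
$$
E(\Xi-\Xi')^2\lesssim M^{-1}\log n+O(1),\tag{21}
$$
where only the $O(1)$ term depends on $M$ and $a_0$. To see this, apply $E_PJ(a)^2\lesssim1/a$. The cases $A\le h$ and $A\ge a_0$ contribute $O(1)$, and events after $MA$ contribute $\lesssim\int_h^{a_0}(Ma)^{-1}da$. For each $a$, the case of two or more events in $(a,Ma]$ contributes $\lesssim a^{-2}(KMa)^2$.

We next give the statistician more information than the design does. Consider the visit times that the design would choose if every measurement equalled $Z(A)$. They depend only on $A$, $Z(A)$ and the random number. They cut $(A,MA]$ into at most $k+1$ cells, closed on the right.

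Let $\mathcal G$ reveal $A$, $C$, the random number and $H^A$, with one exception. If the only event in $(A,MA]$ is a change, then in place of $H^A$ it reveals $Z(A)$, $H^{MA}$ and the cell containing the change. In that case, visits before the change follow the schedule just described and record $Z(A)$. The next visit also follows that schedule, and it and all later visits record values of $H^{MA}$. Hence the observed data are $\mathcal G$-measurable, and it suffices to bound $E\{E(\Xi'\mid\mathcal G)^2\}$.

The case of a death and the case of a change are disjoint events in $\mathcal G$. Deaths contribute at most
$$
E\{\gamma(T)^2u(T)^2\}=g(0)\sigma_\dagger\log(1/h)+o(\log n).\tag{22}
$$

For changes, condition on $A=a\in(h,a_0)$, on the random number, and on $H^{Ma}$ with $T>Ma$. Let $q_z(s)$ be the density of the event that the only change in $(a,Ma]$ is from $z$ at time $s$. By C.4,
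$$
q_z(s)=\lambda_z(s,H^{Ma})\{1+\varepsilon\gamma_zu(s)\}e^{-O(Ma)}.
$$
So $|q_z(s)-\lambda_z(0,H^{Ma})|\le\omega$, where $\omega\to0$ as $n\to\infty$ and then $a_0\to0$. Since $f$ is an onset functional, $\gamma_z$ does not depend on $s$ here. The conditional contribution is therefore
$$
\sum_z\gamma_z^2\sum_{\text{cells }F}\frac{\{\int_Fq_z(s)s^{-1}ds\}^2}{\int_Fq_z(s)\,ds},\tag{23}
$$
where the cells may depend on $z$ and $0/0=0$.

Each ratio equals $\max_{0\le y\le1/a}\int_Fq_z(s)(2y/s-y^2)\,ds$. Replacing $q_z$ by the constant $\lambda_z(0,H^{Ma})$ thus changes the inner sum by at most $2\omega M/a$. After this replacement, a cell $(s,t]$ contributes $\lambda_z(0,H^{Ma})\log^2(t/s)/(t-s)$.

By (6), the terms $\log^2(t/s)/(t-s)$ for all cells but the last sum to at most $e_k/a$. The term for the last cell is at most $d_M/a$, where
$$
d_M=\sup_{1\le\rho<M}\frac{\log^2(M/\rho)}{M-\rho}\lesssim\frac{(1+\log M)^2}M .
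$$
So (23) is at most
$$
a^{-1}\sum_z\gamma_z^2\{\lambda_z(0,H^{Ma})(e_k+d_M)+2\omega M\}.
$$

As $a\downarrow0$, $H^{Ma}=H$ with probability tending to one. By C.4 and (2), the population mean of $1(T>Ma)\sum_z\gamma_z^2\lambda_z(0,H^{Ma})$ therefore tends to $\sigma_X/e_k^2$. Integrate against $g(a)\,da$ over $(h,a_0)$ and divide by $\log(1/h)$. Letting $n\to\infty$ and then $a_0\to0$, changes contribute at most $g(0)\sigma_X(e_k+d_M)/e_k^2$.

Add (22), apply the triangle inequality in $L^2$ with (21), and let $M\to\infty$. This proves (20).

*Step 4: the risk bound.* Give $\varepsilon$ the squared-cosine prior on its interval, whose Fisher information is $\pi^2n\log n/\tau^2$. The likelihood ratios are positive and smooth in $\varepsilon$, with derivatives dominated by (15). The van Trees inequality (Gill & Levit, 1995) therefore shows that every estimator of $\varepsilon$ has Bayes quadratic risk at least
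$$
\Big\{n\sup_\varepsilon\mathcal I(\varepsilon)+\pi^2n\log n/\tau^2\Big\}^{-1}.
$$
Apply this to the projection $\tilde\varepsilon$ of $v^\top(\tilde\beta-\beta_0)/\{\sigma\log(1/h)\}$ onto the interval. By (19),
$$
\tfrac12\sigma(n\log n)^{1/2}|\tilde\varepsilon-\varepsilon|\le\min\big[\sigma\tau,\ (n/\log n)^{1/2}|v^\top\{\tilde\beta-\beta(Q_\varepsilon)\}|+o(1)\big].
$$
For $B\ge\sigma^2\tau^2$, (20) now gives
$$
\liminf_n\mathcal R_n(\eta,B)\ge\frac{\sigma^2/4}{g(0)\sigma/2+\pi^2/\tau^2}.
$$
Letting $\tau\to\infty$ gives $\sigma/\{2g(0)\}$, as required.

If $t^*=0$ and $P$ is Markov, then $\gamma_z(s)$ and $\lambda_z(s,H^s)$ depend on the history only through $Z(s)$. Thus $L_\varepsilon(0)$ factorizes at every time into a function of the past and present and a function of the present and future. Hence $Q_\varepsilon$ is Markov. ∎

### Proof of Theorem 4

Now let $h=n^{-1/3}$.

*Upper bounds.* Form $V$ from $\psi(\cdot,\alpha)$. In schemes (a) and (b), respectively, use the estimating functions
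$$
h^{-1}1(A<h)V(A),\qquad h^{-1}I\{T\wedge(A+h)\}\{V(A)-V(A+h)\}.
$$
The second needs only time since recruitment, as does the Kaplan–Meier estimator of $S_C$.

Under $Q$, both have mean proportional to $h^{-1}\int_0^hQV(a)\,da=Q\psi+O(h)$. Both have absolute mean $O(1)$ and variance $O(1/h)$. For the second, this uses that the expected total number of events is bounded over $\mathcal U_\eta$. That bound follows from (15) and the Cauchy–Schwarz inequality, because this number has a geometric tail under $P$. The root argument of Theorem 1 then gives the uniform error $O_p\{h+(nh)^{-1/2}\}=O_p(n^{-1/3})$.

*Lower bounds.* Condition C.4 holds. Choose $v$ with $\sigma_X>0$. Use (17) with $u(s)=1(0<s<h)$, with $e_k$ replaced by 1, and with $\gamma(T)=0$. Fix $\varepsilon>0$ so small that $|\varepsilon\gamma|\le1/2$ and $Q_\varepsilon\in\mathcal U_\eta$ for large $n$. The calculation in Step 2 gives
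$$
v^\top\{\alpha(Q_\varepsilon)-\alpha(P)\}=\varepsilon\sigma_Xh+o(h).
$$

Let $N'$ count the changes in $(A,A+h]$, and put $G=2^{N'}1(N'\ge1)$. The forward data have likelihood ratio $L_\varepsilon(A)$, and
$$
|L_\varepsilon(A)-1|\lesssim1(A<h)(h+G),\qquad E\{G^2\mid A,Z(A)\}\lesssim h.\tag{24}
$$
The likelihood ratio of any coarser data is the conditional mean of $L_\varepsilon(A)$ under $P$.

In scheme (a), reveal $A$, $Z(A)$, $T$ and the path from $A+r_0$ onwards. Together with $C$ and the random number, these determine the observed data. Take $h<r_0/2$. If $T>A+h$, the density of the revealed future varies with the time-varying part of $Z(A+h)$ by at most a constant factor. This holds because the death densities up to $A+r_0$, and the transition probabilities over time $r_0-h$, are bounded above and below. If $T\le A+h$, the same is true of the death rate as a function of $Z(T-)$.

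In both cases Bayes' formula bounds the conditional mean of $G$ by a multiple of $E\{G\mid A,Z(A)\}\lesssim h$. By (24), the chi-squared divergence is $\lesssim h^2\,\mathrm{pr}(A<h)\lesssim h^3$.

In scheme (b), reveal the whole path $\{Z(A+t):t\ge0\}$, which determines $G$. By the homogeneous Markov property, this path is independent of $A$ given $Z(A)$. The bounds on the initial probabilities and intensities give $\mathrm{pr}\{A<h\mid Z(A)\}\lesssim h$. By (24), the likelihood ratio differs from one by $O\{h(h+G)\}$. The chi-squared divergence is again $O(h^3)$.

Since $nh^3=1$, the chi-squared divergence between the two laws of the whole sample is bounded in either scheme. The sum of the error probabilities of any test between them is therefore bounded away from zero (Tsybakov, 2009, Theorem 2.2). The two parameter values are separated by a multiple of $n^{-1/3}$, which proves the lower bound. ∎
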